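\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\Rsc}{\mathfrak{R}}

\begin{document}
\title{A short proof of an achievable rate for function computation over a CDMA System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the lower bound of Mohammadi, Gohari and Aghaeinia on the computational capacity of a Gaussian CDMA system. The bound applies to i.i.d.\ copies of correlated binary observations, and to functions that are constant on the cosets of a parity check matrix whose number of rows is at most the signature length. The original proof relies on two coding theorems for linear codes, one for binary sources and one for a channel with continuous output. We use neither. After rounding, the received signal is a linear hash of the data and the noise together, and one counting bound for such a hash gives both parts of the theorem. A separate argument shows that, under the same assumptions, every rate below the bound is achieved when all users simply apply one uniformly random matrix to their observations.
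\end{abstract}

\section{Introduction}
A receiver that wants only a function of distributed data can often avoid collecting the data. K\"orner and Marton \cite{KM} showed this for the parity of two binary sources, by having both encoders apply the same matrix. Nazer and Gastpar \cite{NG} carried the idea to noisy linear Multiple Access Channels (MACs), by following a common linear source code with a common linear channel code.

Mohammadi, Gohari and Aghaeinia \cite{MGA} adapted this scheme to CDMA encoders. They build the signatures from a parity check matrix, and obtain an achievable rate for all functions of binary observations that are constant on its cosets. Their proof is the only one we know. It takes for granted that linear codes achieve the capacity of a Gaussian channel reduced modulo $2$. To make the rate explicit, it also uses the fact that linear maps compress a binary source to its entropy.

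We prove the whole theorem from one elementary bound, Claim~\ref{cl:hash}, and the weak law of large numbers. The idea is to let the receiver guess the noise along with the data. A wrong guess of the data survives $n$ received bits with probability $2^{-n}$, so it only remains to count guesses.

The tools have a long history. Random linear codes go back to Elias \cite{Elias}, and the identification of sources with error patterns underlies the work of Ancheta \cite{Ancheta}. The closest argument we know is that of Ray et al.\ \cite[Sec.~3.3.3]{Ray}, who send a source over a binary additive noise channel with one random matrix and typical set decoding. Hayashi and Watanabe \cite{HW} treat symmetric channels as additive channels with side information; see also \cite{YH}. Claim~\ref{cl:hash} is a linear form of the random coding union bound for joint source-channel coding \cite{TC}. Our contribution is the reduction of the theorem of \cite{MGA} to this one bound, together with a supplement on the encoders (Theorem~\ref{thm:one}).

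Section~\ref{sec:idea} explains the idea informally, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:hash} proves the counting bound. The results are stated and compared with \cite{MGA} in Section~\ref{sec:main}. Section~\ref{sec:example} gives an example, and Section~\ref{sec:proofs} completes the proofs.

\section{Channel Output as a Hash of Data and Noise}
\label{sec:idea}
Suppose that a receiver sees three bits $Ax\oplus e$, where $x$ is the data, $A$ is a binary matrix and $e$ is an error pattern. First let $x$ be a word of length seven and weight at most one, let $e=0$, and let $A$ be the parity check matrix of the Hamming code. Next let $x$ be a single bit, let $e$ have weight at most one, and let $A=(1,1,1)^t$. One scheme compresses and the other corrects errors, but they work for the same reason. There are eight possible pairs $(x,e)$, and they produce eight different outputs.

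Real noise fits this picture after rounding. If an integer is sent and $2.3$ is received, the noise is $0.3$ plus an unknown integer. A receiver that wants the parity of the signal needs only the parity of that integer. So each noise sample contributes one unknown bit and a known remainder. We will see that this bit has conditional entropy $1-c$, where $c$ is the capacity appearing in \cite{MGA}. Hence $m$ data bits and $n$ noise bits should fit into $n$ received bits when
$$m+n(1-c)<n,$$
which is the required condition $m<nc$.

\section{The Communication Model}
\label{sec:model}
\begin{table}
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{|c|l|}
\hline
Variable & Description\\
\hline
$O_j$, $T_j$ & Observation and encoder output of user $j$.\\
\hline
$V_i$ & The $i$-th parity check of the observations.\\
\hline
$N$ & Signature length.\\
\hline
$k$, $n$ & Numbers of observed and encoded bits per user.\\
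\hline
$E$, $F$ & Parity and remainder of a rounded noise sample.\\
\hline
\end{tabular}
\end{table}

The model is that of \cite{MGA}, and Table~\ref{tab:notation} lists the main symbols. Logarithms are to base $2$. A sequence $T^n=(T[1],\dots,T[n])$ is treated as a column vector, and matrix products are over $\Ftwo$. A \emph{uniform} matrix has independent fair bits as entries.

There are $L$ users and a random vector $(O_1,\dots,O_L)\in\Ftwo^L$ with an arbitrary distribution. Out of $k$ i.i.d.\ copies of this vector, user $j$ sees $O_j^k$. The receiver wants the $k$ corresponding values of each of the functions $f_1,\dots,f_b$ of $(O_1,\dots,O_L)$.

\emph{Definition of a code:} User $j$ has a signature $\mathbf{s}_j\in\{0,1\}^N$ and an encoder that maps $O_j^k$ to $T_j^n\in\{0,1\}^n$. For $t\in[1:n]$, the receiver gets the real vector $\sum_jT_j[t]\mathbf{s}_j$ plus noise. The noise samples are i.i.d.\ $\mathcal{N}(0,\sigma^2)$ and independent of the observations. The decoder errs if any function value is wrong, and the rate is $k/(nN)$.

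\emph{Achievable rates:} A rate $R$ is achievable for signature length $N$ if there are codes, one for each $n$, whose rates tend to $R$ and whose error probabilities tend to zero.

\emph{Common compression rate:} For binary r.v.'s $V_1,\dots,V_r$, call $\rho$ \emph{admissible} if for each $k$ there is a binary matrix $B$, with $k$ columns and at most $\rho k$ rows, such that $(V_1^k,\dots,V_r^k)$ can be decoded from $(BV_1^k,\dots,BV_r^k)$ with error probability tending to zero as $k\to\infty$. The infimum of the admissible numbers is denoted by $\Rsc$. This is the quantity $R_{SW}^{s.c.}$ of \cite{MGA}.

\section{Decoding a Noisy Linear Hash}
\label{sec:hash}
Let $X\in\Ftwo^m$, $E\in\Ftwo^n$ and $F$ be jointly distributed, and let $A$ be a uniform $n\times m$ matrix independent of them. For each value $f$ of $F$, fix a probability distribution $q(x,e|f)$ on $\Ftwo^m\times\Ftwo^n$. It need not be the true one. The receiver knows $A$, $F$ and $AX\oplus E$. Among the pairs with
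$$Ax\oplus e=AX\oplus E,$$
it picks one that maximizes $q(x,e|F)$, and outputs its first component $\widehat X$.

\begin{claim}\label{cl:hash}
Put $Q=q(X,E|F)$. Then
$$\Pr(\widehat X\neq X)\le\mathbb{E}\big[\min\{1,\,2^{-n}/Q\}\big].$$
In particular, the error probability tends to zero as $n\to\infty$ if, for some fixed $\theta<1$, we have $\frac1n\log\frac1Q\le\theta$ with probability tending to one.
\end{claim}
\begin{IEEEproof}
Condition on $(X,E,F)$. An error requires a pair with $x\ne X$, $q(x,e|F)\ge Q$ and $A(x\oplus X)=e\oplus E$. At most $1/Q$ pairs have $q(x,e|F)\ge Q$. For each of them with $x\neq X$, the vector $A(x\oplus X)$ is uniform on $\Ftwo^n$, so the equation holds with probability $2^{-n}$. The union bound gives the first assertion. For the second, $2^{-n}/Q\le2^{-(1-\theta)n}$ on the stated event.
\end{IEEEproof}

\section{Main results}
\label{sec:main}
Let $\mathbf{H}$ be a binary $r\times L$ matrix with rows $h_1,\dots,h_r$, and put
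$$V_i=\bigoplus_{j=1}^Lh_i[j]O_j,\qquad i\in[1:r].$$
Assume that each of $f_1,\dots,f_b$ is constant on the cosets of the kernel of $\mathbf{H}$. Equivalently, each is a function of $(V_1,\dots,V_r)$. Let $\Rsc$ be the common compression rate of $V_1,\dots,V_r$.

For $N\ge r$, put $\ell=\lfloor N/r\rfloor$ and let $Z\sim\mathcal{N}(0,\sigma^2/\ell)$. Let $c$ be the capacity (the maximum mutual information) of the channel that maps $W\in\{0,1\}$ to $W+Z$, reduced modulo $2$ into $[-\frac12,\frac32)$.\footnote{We have $c>0$, because the mean of $\cos(\pi(W+Z))$ is positive given $W=0$ and negative given $W=1$.}

\begin{theorem}[{\cite[Theorem~1]{MGA}}]\label{thm:main}
For binary observations, functions that are constant on the cosets as above, and any $N\ge r$, the rate
$$R_N=\frac{c}{N\Rsc}$$
is achievable. Moreover $\Rsc\le\max_iH(V_i)$, so that
$$R_N\ge\frac{c}{N\max_iH(V_i)}.$$
\end{theorem}

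When $\Rsc=0$, we read this as saying that every finite rate is achievable. The statement in \cite{MGA} has $N>r$, and allowing $N=r$ costs nothing.

Our proof of Theorem~\ref{thm:main} lets the users apply a matrix $B$ supplied by the definition of $\Rsc$. The next result shows that they need not know it. It is a supplement, and is not used to prove Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:one}
Under the assumptions of Theorem~\ref{thm:main}, fix $0<R<R_N$ and put $k=\lfloor nNR\rfloor$. Let every user send $T_j^n=AO_j^k$, where $A$ is one uniform $n\times k$ matrix known to all parties. With the signatures used for Theorem~\ref{thm:main}, there is a decoder, depending on the source and noise distributions, whose error probability averaged over $A$ tends to zero.
\end{theorem}

\subsection{Comparison with the proof of \cite{MGA}}
We keep the signatures of \cite{MGA}, the averaging of repeated chips, the reduction modulo $2$, and encoders of the form ``$B$ followed by a second matrix''. The saving is in what has to be proved about these matrices.

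In \cite{MGA} the second matrix is a capacity-achieving linear code, whose existence is assumed. The textbook route to such a code \cite[Sec.~6.2]{Gallager} uses the random coding theorem, the pairwise independence of a random coset code, and a symmetry argument to remove the coset. For the present channel one must also pass to a continuous output alphabet. The inequality $\Rsc\le\max_iH(V_i)$ then comes from a second random coding argument, in \cite[Claim~2]{MGA}.

Here Claim~\ref{cl:hash} replaces all of this. The proof of Theorem~\ref{thm:main} has no typical sets, random cosets or output densities, and it quotes no coding theorem. Some argument of this kind cannot be avoided, since for $r=1$ the inequality $\Rsc\le H(V_1)$ is itself the linear source coding theorem. Our point is that the count which proves this inequality also handles the Gaussian noise.

\section{Example}
\label{sec:example}
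Take the function considered in \cite{MGA}, which can be written as $f=V_1V_2$ with $V_1=O_1\oplus O_2$ and $V_2=O_1\oplus O_3$. Let $N=2$, and let $(O_1,O_2,O_3)$ be uniform on the six non-constant triples. Then $(V_1,V_2)$ is uniform on the three nonzero pairs, and $H(V_1)=H(V_2)=\log3-\frac23$. The explicit bound is about $0.54c$.

Lalitha et al.\ \cite[Theorem~1]{Lalitha} determined the common compression rate. For two linearly independent bits, it is the largest of $\frac12H(V_1,V_2)$ and the three numbers $H(V_1,V_2|K)$ with $K\in\{V_1,V_2,V_1\oplus V_2\}$. Here these three numbers equal $\frac23$, so $\Rsc=\frac12\log3$ and $R_N\approx0.63c$. Thus proving the explicit bound alone would not prove the theorem. The formula of \cite{Lalitha} is not used below.

\section{Proofs}
\label{sec:proofs}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We first turn the received signal into bits, and then apply Claim~\ref{cl:hash} with and without noise.

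\noindent(I) \emph{Rounding.} Repeat each row of $\mathbf{H}$ exactly $\ell$ times, add $N-r\ell$ zero rows, and take the columns as signatures. By averaging the $\ell$ chips of row $i$ at time $t$, the receiver obtains the real number
$$\sum_{j=1}^Lh_i[j]T_j[t]+Z_i[t],$$
where the $Z_i[t]$ are i.i.d.\ copies of $Z$. Write $Z$ as an integer plus a remainder $F\in[-\frac12,\frac12)$, and let $E$ be the parity of that integer. Define $E_i[t]$ and $F_i[t]$ from $Z_i[t]$ in the same way. The signal term is an integer, so rounding reveals $F_i[t]$ and the bit $\bigoplus_jh_i[j]T_j[t]\oplus E_i[t]$. If all users send $T_j^n=MO_j^k$ for a common matrix $M$, the receiver therefore knows
\begin{equation}\label{eq:seen}
MV_i^k\oplus E_i^n\quad\text{and}\quad F_i^n,\qquad i\in[1:r].
\end{equation}

The channel defining $c$ has output $(W\oplus E)+F$, which is equivalent to the pair $(W\oplus E,F)$. Since $W$ is independent of $(E,F)$, its mutual information is $H(W\oplus E|F)-H(E|F)$. The first term is at most $1$, with equality for uniform $W$. Hence $H(E|F)=1-c$. Write $p(e^n|f^n)=\prod_tp_{E|F}(e[t]\,|\,f[t])$. By the weak law of large numbers,
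\begin{equation}\label{eq:lln}
\frac1n\log\frac1{p(E_i^n|F_i^n)}\to1-c\quad\text{in probability}.
\end{equation}

\noindent(II) \emph{The rate $R_N$.} Fix $0<R<R_N$, and choose an admissible $\rho$ with $NR\rho<c$. Put $k=\lfloor nNR\rfloor$, and let $B$ be the corresponding matrix, with $m\le\rho k$ rows. Take $M=AB$, where $A$ is a uniform $n\times m$ matrix. In view of \eqref{eq:seen}, we can apply Claim~\ref{cl:hash} to $(BV_i^k,E_i^n,F_i^n)$ with
$$q(x,e|f)=2^{-m}p(e|f).$$
By \eqref{eq:lln}, with probability tending to one,
$$\frac1n\log\frac1Q\le NR\rho+1-c+o(1),$$
and $NR\rho+1-c<1$. So the sum over $i$ of the $r$ error probabilities, averaged over $A$, tends to zero. Fix an $A$ that does at least as well as the average. The receiver recovers every $BV_i^k$, then every $V_i^k$ by the choice of $B$, and then the function values. Thus $R$ is achievable. If $R_N$ is finite, letting $R$ increase to $R_N$ slowly enough with $n$ achieves $R_N$ itself.

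\noindent(III) \emph{The inequality.} Fix $\rho>\max_iH(V_i)$ and put $n=\lfloor\rho k\rfloor$. Apply Claim~\ref{cl:hash} to $X=V_i^k$, with zero noise, constant side information, and $q$ the true distribution of the pair $(V_i^k,0)$. By the weak law, $\frac1n\log\frac1Q\to H(V_i)/\rho<1$ in probability. Summing over $i$ and fixing $A$ as before, we get one $n\times k$ matrix for which all the $V_i^k$ can be decoded from the $AV_i^k$ with vanishing error probability. So $\rho$ is admissible, and $\Rsc\le\max_iH(V_i)$.
\end{IEEEproof}

For Theorem~\ref{thm:one} we group the wrong guesses by rank. See \cite{Lalitha} and \cite{Lim} for related arguments based on subspaces and ranks.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
Choose $\rho$, $B$ and $m$ as in part (II), and fix $\gamma>0$ with $NR\rho\le c-2\gamma$. Let $\mathcal{S}$ be the set of $k\times r$ matrices $v$ that the decoder for $B$ recovers correctly from $Bv$. The map $v\mapsto Bv$ is one-to-one on $\mathcal{S}$. Put
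$$\mathcal{L}_i=\{e\in\Ftwo^n:\ p(e|F_i^n)\ge2^{-n(1-c+\gamma)}\},$$
a set with at most $2^{n(1-c+\gamma)}$ elements. Using \eqref{eq:seen} with $M=A$, the receiver looks for a $v\in\mathcal{S}$ whose columns satisfy
$$Av_i\oplus(AV_i^k\oplus E_i^n)\in\mathcal{L}_i,\qquad i\in[1:r].$$
By the choice of $B$ and \eqref{eq:lln}, the true matrix $\mathbf{V}=[V_1^k\cdots V_r^k]$ qualifies with probability tending to one. This event does not depend on $A$. Condition on observations and noise for which it occurs.

Let $v\in\mathcal{S}$ be such that $v\oplus\mathbf{V}$ has rank $d\ge1$. The matrix $A$ maps $d$ linearly independent columns of $v\oplus\mathbf{V}$ to independent uniform vectors. Hence $v$ qualifies with probability at most $2^{-nd(c-\gamma)}$. Also, $v$ is determined by $B(v\oplus\mathbf{V})$, which is the product of an $m\times d$ matrix and a $d\times r$ matrix. There are therefore at most $2^{(m+r)d}$ such $v$. Since $m\le n(c-2\gamma)$, the probability that some $v\ne\mathbf{V}$ qualifies is at most
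$$\sum_{d=1}^r2^{d(m+r-n(c-\gamma))}\le\sum_{d=1}^r2^{d(r-\gamma n)},$$
which tends to zero. The receiver thus finds $\mathbf{V}$, and with it the function values.
\end{IEEEproof}

\begin{thebibliography}{12}

\bibitem{KM}
J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, 25 (2): 219--221, 1979.

\bibitem{NG}
B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, 53 (10): 3498--3516, 2007.

\bibitem{MGA}
E. Mohammadi, A. Gohari and H. Aghaeinia, ``Transmission of non-linear binary input functions over a CDMA system,'' \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012. Numbering follows arXiv:1110.4069.

\bibitem{Elias}
P. Elias, ``Coding for noisy channels,'' \emph{IRE Convention Record}, Part 4, pp. 37--46, 1955.

\bibitem{Ancheta}
T. C. Ancheta, ``Syndrome-source-coding and its universal generalization,'' \emph{IEEE Trans. Inf. Theory}, 22 (4): 432--436, 1976.

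\bibitem{Ray}
S. Ray, M. Effros, M. M\'edard, R. Koetter, T. Ho, D. Karger and J. Abounadi, ``On separation, randomness and linearity for network codes over finite fields,'' arXiv:cs/0603022, 2006.

\bibitem{HW}
M. Hayashi and S. Watanabe, ``Finite-length analyses for source and channel coding on Markov chains,'' arXiv:1309.7528, 2013.

\bibitem{YH}
R. Yaguchi and M. Hayashi, ``Finite-length bounds for joint source-channel coding with Markovian source and additive channel noise to achieve large and moderate deviation bounds,'' arXiv:1701.03305, 2017.

\bibitem{TC}
A. Tauste Campo, G. Vazquez-Vilar, A. Guill\'en i F\`abregas and A. Martinez, ``Random-coding joint source-channel bounds,'' \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2011.

\bibitem{Gallager}
R. G. Gallager, \emph{Information Theory and Reliable Communication}, Wiley, 1968.

\bibitem{Lalitha}
V. Lalitha, N. Prakash, K. Vinodh, P. V. Kumar and S. S. Pradhan, ``Linear coding schemes for the distributed computation of subspaces,'' arXiv:1302.5021, 2013.

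\bibitem{Lim}
S. H. Lim, C. Feng, A. Pastore, B. Nazer and M. Gastpar, ``Towards an algebraic network information theory: simultaneous joint typicality decoding,'' arXiv:1901.03274, 2019.

\end{thebibliography}
\end{document}
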